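# RANDOMIZED INTERIOR POINT METHODS FOR SEMIDEFINITE PROGRAMMING NEED NEARLY $\sqrt p$ NEWTON EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract** We study methods that access a linear semidefinite programming problem of order $p$ only by solving Newton equations with self-adjoint positive definite scaling operators. Scalings and right-hand sides may be chosen adaptively and at random, coefficient matrices may be reused, and all solutions are exact. For every large $p$, we construct a distribution of problems with a known central starting point on which any such method that solves at most $\sqrt p/(\log p)^{63}$ equations halves the duality gap with probability at most $\exp(-p^{1/3})$. Short-step methods halve the gap with $O(\sqrt p)$ equations. Hence, in this model, their complexity at constant accuracy is optimal up to logarithmic factors, even among randomized methods.

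**Keywords:** Optimization, semidefinite programming, interior point method, Newton equation, randomized algorithm, lower bound

## 1. Introduction

Let $L$ be a subspace of the space $\mathbf S^p$ of real symmetric $p\times p$ matrices. We study the pair of semidefinite programming (SDP) problems

$$\min\{\operatorname{tr}X\mid X\in I+L,\ X\succeq0\},\qquad \min\{\operatorname{tr}Z\mid Z\in I+L^\perp,\ Z\succeq0\}.\tag{1.1}$$

Any linear SDP problem with a known point on its central path can be scaled into this form. A feasible pair has duality gap $\operatorname{tr}X+\operatorname{tr}Z-p$, so $(I,I)$ has gap $p$. Interior point methods reduce the gap by solving Newton equations

$$HD+E=R,\qquad D\in L,\quad E\in L^\perp,\tag{1.2}$$

where $H$ is a positive definite operator on $\mathbf S^p$.

Short-step methods [8, 11] halve the gap with $O(\sqrt p)$ such equations, and many methods try to get more out of them. Yamashita and Yabe [21] obtained superlinear convergence with two equations per iteration. Yamakawa and Yamashita [20] showed that the two can share a coefficient matrix. Yamashita and Yang [22] use five right-hand sides per factorization. Weighted barriers [14] essentially replace $p$ by $\dim L$, which does not help when $L$ is large. None of these devices improves the worst-case exponent $1/2$. Vladu [18] points out that going below the square-root number of rounds would have broad consequences.

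The lower bounds in [2, 4, 16] concern particular algorithms, or iterates that stay near a central path. Lower bounds for matrix-vector products, such as [5, 13], do not apply either, since one equation (1.2) with an ill-conditioned $H$ can replace a great many products.

In this paper, we prove that no choice of self-adjoint positive definite scalings and right-hand sides improves the exponent, whether or not randomization is used (Theorem 4.1). The iterates need not be central or even feasible. The theorem concerns constant accuracy, and it does not cover methods that read the entries of the data directly.

We hide in a random subspace $L$ a chain of nearly $\sqrt p$ rank-one matrices which every good output must traverse. Hidden chains are a classical device [10, 19], and rank-one matrices hidden in random noise were used in [13]. The new difficulty is that each exact solution of (1.2) multiplies the conditional law of $L$ by a determinant that the method controls. We show that these determinants have little influence on any short piece of the chain. We then separate such a piece from the rest by a local modification, in the spirit of the Peierls argument of statistical mechanics.

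Section 2 defines the methods and studies (1.2) for a random subspace. Section 3 constructs the hard problems, and Section 4 proves the lower bound. Section 5 contains some remarks, and three technical proofs are placed in the appendices.

We use the following notation. The dimension of $\mathbf S^p$ is $N:=p(p+1)/2$. The Frobenius, operator and Euclidean norms are $\|\cdot\|$, $\|\cdot\|_2$ and $|\cdot|$. The orthogonal projector onto $U$ is $P_U$, the compression of $H$ to $U$ is $H|_U$, and $U\ominus V:=U\cap V^\perp$. The letters $C,c$ denote positive absolute constants which may change between occurrences, and $p$ is always sufficiently large.

## 2. Preliminaries

### 2.1. Newton methods

A *query* is a pair $(H,R)$ with $H$ self-adjoint and positive definite. Its *answer* is the unique solution $(D,E)$ of (1.2). A *Newton method* chooses each query as a measurable function of its random bits and the earlier answers, and finally outputs $(X,Z)$. It *succeeds* if

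$$X,Z\succeq0,\quad \operatorname{dist}(X-I,L)\le1,\quad \operatorname{dist}(Z-I,L^\perp)\le1,\quad \operatorname{tr}X+\operatorname{tr}Z\le 3p/2 .$$

In particular, it succeeds if it returns a feasible pair with gap at most $p/2$.

For (1.1), the Newton equations of [20, 21] with a commuting scaling, such as HRVW/KSH/M or NT, are queries. Infeasibility residuals only shift $D$, $E$ and $R$ by known matrices. Projections onto $L$ are queries with $H=\mathrm{id}$.

Suppose that $U\subset L$ and $V\subset L^\perp$ are known, and let $\Pi$ project onto $(U+V)^\perp$. Eliminating the components in $U$ and $V$ reduces (1.2) to

$$\bar H\,\Pi D+\Pi E=\bar R,\qquad\text{with}\quad \det(H|_L)=\det(H|_U)\det(\bar H|_{\Pi L}),\tag{2.1}$$

where $\bar H$ is a positive definite Schur complement. If $\bar R=0$, the answer is already known. We replace every such query by one with $\bar R\ne0$, and we fix the random bits.

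### 2.2. Some inequalities

We use the following published results.

(i) A nonnegative polynomial $f$ of degree $q$ on a convex body $\Omega\subset\mathbf R^m$ satisfies
$$\sup\nolimits_\Omega f\le 2(8m)^q\operatorname{mean}_\Omega f.\tag{2.2}$$
This is the Brudnyi–Ganzburg inequality [3] applied to the set where $f$ is at most twice its mean.

(ii) A 1-Lipschitz function deviates from its mean by $x$ with probability at most $2e^{-cx^2}$ under a standard Gaussian measure. The bound is $2e^{-cmx^2}$ on the unit sphere of $\mathbf R^m$ and on $SO(m)$ [6].

(iii) If $\omega\sim\mathcal N(0,I_n/n)$ and $x\ge1$, then $|\omega^\top B\omega-\operatorname{tr}B/n|\le C\|B\|x/n$ with probability at least $1-e^{-x}$ [12].

(iv) The expected spectral distribution of the $n\times n$ Gaussian orthogonal ensemble is within Kolmogorov distance $C/n$ of the semicircle law [15].

### 2.3. Newton equations with a random subspace

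Let $K\le\sqrt p$, and let $U_0\perp V_0$ have equal dimensions, at most $K$. Let $L$ be uniform among the subspaces of dimension $\lfloor N/2\rfloor$ with $U_0\subset L\subset V_0^\perp$. Consider queries whose reductions (2.1) have nonzero right-hand sides, and put
$$U_t:=U_0+\operatorname{span}(D_1,\dots,D_t),\qquad V_t:=V_0+\operatorname{span}(E_1,\dots,E_t).$$
Let $\hat D_t$ and $\hat E_t$ be the normalized components of $D_t$ and $E_t$ orthogonal to $U_{t-1}$ and $V_{t-1}$. Define the orthonormal matrices

$$g_t:=(\hat D_t-\hat E_t)/\sqrt2,\qquad d_t:=(\hat D_t+\hat E_t)/\sqrt2.\tag{2.3}$$

The next lemma says that $g_t$ is almost pure noise, whatever the query is. See Appendix A for its proof.

**Lemma 2.1.** *Condition on the first $t<K$ answers.*

(a) *Relative to the uniform law on $\{U_t\subset L\subset V_t^\perp\}$, the density of $L$ is proportional to $\Phi(L):=\prod_{i\le t}\det(H_i|_L)$.*

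(b) *Let $x$ be a uniform unit vector of $L\ominus U_t$ or of $L^\perp\ominus V_t$. Relative to the uniform law on the sphere of $(U_t+V_t)^\perp$, its density $f$ is a homogeneous polynomial of degree $2t$, and $f\le N^{CK}$. This remains true after up to $K$ vectors sampled in this way are added to $U_t$ and $V_t$.*

(c) *Relative to the uniform law on the sphere of $(U_t+V_t)^\perp$, the density of $g_{t+1}$ is at most $N^{CK}$.*

## 3. A Distribution of Hard Problems

### 3.1. Construction

We fix the parameters

$$w:=\lceil\log p\rceil,\quad M:=4w+2,\quad \varepsilon:=1/M,\quad \beta:=M^{-20},\quad \delta:=\beta/\sqrt p,\quad K:=\lfloor\beta^3\sqrt p\rfloor,$$
$$n:=\lfloor p/(2M)\rfloor,\quad \eta:=p^{-1/2},\quad \sigma:=p^{-20},\quad \tau:=p^{-10},$$
$$s:=M^{-34}\sqrt p,\quad \Lambda:=M^{-31}\sqrt p,\quad \Gamma:=M^{-30}\sqrt p.$$

Note that $KM\log p\ll s$ and $M^2s\ll\Lambda\ll\Gamma$.

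Let $e,z_1,\dots,z_{2K}$ be a uniformly random orthonormal system in $\mathbf R^p$. For a unit vector $z\perp e$, put

$$a(z):=\sqrt{1-\eta}\,z+\sqrt\eta\,e,\qquad \psi(z):=\frac{a(z)a(z)^\top-I/p}{\sqrt{1-1/p}},$$

and write $a_j:=a(z_j)$ and $\psi_j:=\psi(z_j)$. Since $(a_i^\top a_j)^2=1/p$ for $i\neq j$, the $\psi_j$ are orthonormal and traceless.

*Site* $l\in\{1,\dots,K\}$ consists of the indices $2l-1$ and $2l$, and its *depth* is $\min\{l,K-l\}$. Put $f_0:=-I/\sqrt p$ and

$$f_l:=\frac{\psi_{2l}+\psi_{2l-1}}{\sqrt2},\quad h_l:=\frac{\psi_{2l}-\psi_{2l-1}}{\sqrt2},\quad u_l:=\frac{f_{l-1}+h_l}{\sqrt2},\quad v_l:=\frac{f_{l-1}-h_l}{\sqrt2}.$$

We call $u_l,v_l$ the *ideal links*. The *exact links* $\tilde u_l,\tilde v_l$ form a uniformly random orthonormal system, conditioned on each lying within $\sigma$ of its ideal link. Finally, $L$ is uniform among the subspaces of dimension $\lfloor N/2\rfloor$ that contain every $\tilde u_l$ and are orthogonal to every $\tilde v_l$. We denote this law by $\mathbb P$. For sites $l<K$, we form $\tilde f_l,\tilde h_l,\tilde\psi_j$ from the exact links by the same linear relations.

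For the analysis only, we also draw uniformly random, mutually orthogonal subspaces $W_0,\dots,W_{M-1}$ of dimension $n-1$, orthogonal to $e$ and to all $z_j$. We put $F_j:=\mathbf Rz_j\oplus W_{j\bmod M}$.

### 3.2. Responses and drives

Define $\hat D_t,\hat E_t,g_t,d_t$ by (2.3), with $U_0,V_0$ spanned by the exact links. They exist almost surely, because $\mathbb P$ is absolutely continuous with respect to the law in which $L$ is uniform and the links are sampled uniformly from $L$ and $L^\perp$.

Let $B_t\in\operatorname{span}(D_1,\dots,D_t)$ and $B_t'\in\operatorname{span}(E_1,\dots,E_t)$ be the elements whose components orthogonal to all exact links are $\hat D_t$ and $\hat E_t$. Put

$$g_t^*:=\frac{B_t-B_t'}{\sqrt2},\quad d_t^*:=\frac{B_t+B_t'}{\sqrt2},\quad c_{tj}:=\langle g_t^*,\tilde\psi_j\rangle,\quad b_{tj}:=\langle d_t^*,\tilde\psi_j\rangle .$$

We call $c_j^t:=(c_{ij})_{i\le t}$ the *response* and $b_j^t:=(b_{ij})_{i\le t}$ the *drive* of index $j$. Since $B_t\perp\tilde v_l$ and $B_t'\perp\tilde u_l$,

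$$\langle g_t^*,\tilde h_l\rangle=\langle d_t^*,\tilde f_{l-1}\rangle,\qquad \langle g_t^*,\tilde f_{l-1}\rangle=\langle d_t^*,\tilde h_l\rangle.\tag{3.1}$$

Thus each response is a combination, with coefficients $\pm\frac12$, of the four drives at the adjacent sites. We say that a site is *quiet at time $t$* if $|c_j^t|\le\delta$ and $|b_j^t|\le\delta$ for both of its indices.

We append the queries $(\mathrm{id},X-I)$ and $(\mathrm{id},Z-I)$ to the method, and let $k$ be the total number of queries. From now on, $k\le K/(5M^2)$.

**Lemma 3.1.** *If the method succeeds, then site $\lfloor K/2\rfloor$ is not quiet at time $k$.*

*Proof.* Suppose that $\operatorname{tr}X\le3p/4$. The case of $Z$ is symmetric. The matrix $D:=P_L(X-I)$ satisfies $\|D\|\le p$, $D\succeq-2I$ and $\langle D,f_0\rangle\ge\sqrt p/4-1$. Hence $\langle D,\psi_j\rangle\ge-3$ for all $j$. Since $D\perp\tilde v_l$,
$$\langle D,f_l\rangle=\langle D,h_l\rangle+\sqrt2\langle D,\psi_{2l-1}\rangle\ge\langle D,f_{l-1}\rangle-5.$$
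Therefore $\langle D,\tilde f_l\rangle\ge\sqrt p/5$ for all $l<K$. On the other hand, $D=\sum_t\gamma_tB_t$ with $|\gamma|\le\|D\|\le p$. At a quiet site, this gives $\langle D,\tilde f_l\rangle\le2p\delta=2\beta\sqrt p$, which is too small. $\square$

## 4. Lower Bound for Randomized Newton Methods

We show that deep sites stay quiet. First, we compute the likelihood of a short piece of the chain. Next, we show how one site can be modified at small cost. Finally, we argue by induction on time.

### 4.1. Windows and their likelihood

The *window* $\mathcal I$ centered at site $l$ has the *inner sites* $l-w,\dots,l+w$, which contain $M$ indices. Its *inner links* are those numbered $l-w,\dots,l+w+1$. The inner ideal links span the same space as the inner $\psi_j$ together with the two *ends* $f_{l-w-1}$ and $h_{l+w+1}$. All other indices and links are *outer*. The window is *quiet* if the sites $l-w-1,\dots,l+w+1$ are quiet.

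Let $\mathbb P^0$ be the law obtained by omitting the conditioning on the inner links. Let $J_\varsigma$ be the event that each inner exact link is within $\varsigma$ of its ideal link. Then $\mathbb P=\mathbb P^0(\cdot\mid J_\sigma)$.

Let $\mathcal F_t$ be generated by $e$, the outer $z_j$, the outer exact links, the spaces $F_j$ of the inner indices, and the first $t$ answers. Under $\mathbb P^0$ and given $\mathcal F_t$, the inner $z_j$ are independent of $L$ and of each other, and are uniform on the spheres of the $F_j$. Moreover, given $L$, the inner exact links are sampled uniformly from the parts of $L$ and $L^\perp$ orthogonal to the outer ones.

Define $g_i^{\mathcal I},d_i^{\mathcal I}$ by (2.3), with $U_0,V_0$ spanned by the outer exact links only. These matrices are $\mathcal F_i$-measurable. At time $t$, put

$$\operatorname{res}\phi:=(\langle\phi,g_i^{\mathcal I}\rangle)_{i\le t},\quad \operatorname{dr}\phi:=(\langle\phi,d_i^{\mathcal I}\rangle)_{i\le t},\quad x(\phi):=(\operatorname{res}\phi,\operatorname{dr}\phi),$$
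$$Y(r):=\sum_{i\le t}r_ig_i^{\mathcal I},\qquad \varrho_t(z):=e^{\frac N2|\operatorname{res}\psi(z)|^2},\qquad \Xi_t:=\prod_{\text{ends }\phi}e^{\frac N2|\operatorname{res}\phi|^2}.$$

The *defects* of an inner link $l$ are $\operatorname{res}h_l-\operatorname{dr}f_{l-1}$ and $\operatorname{res}f_{l-1}-\operatorname{dr}h_l$. Let $\Delta$ be the largest norm of a defect. As in (3.1), $J_\varsigma$ implies $\Delta\le C\varsigma$. Let $S_t$ be the event that $|x(\phi)|\le100\delta$ for both ends and all inner $\psi_j$.

**Lemma 4.1.** *The following hold, where $z$ denotes the inner $z_j$ and the products run over the inner indices.*

(a) *On $S_t$, we have $\mathbb P^0(J_\sigma\mid\mathcal F_t,z)\le e^{Cs}\,\mathbb P^0(J_\sigma)\,\Xi_t\prod_j\varrho_t(z_j)$.*

(b) *$\mathbb E^0\big[1_{S_t}1_{\Delta\le p^{-9}}\,\Xi_t\prod_j\varrho_t(z_j)\big]\le e^{Cs}$.*

(c) *If any $q\le M+2$ exact links play the role of the inner links, then $\mathbb P^0(J_\sigma)\ge e^{-Cs}\sigma^{qN}$.*

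*Proof.* Let $\varsigma\in\{\sigma,p^{-6}\}$, assume $S_t$ and $\Delta\le C\varsigma$, and expose the $q$ inner exact links one at a time. Consider $\tilde u_l$; the case of $\tilde v_l$ is symmetric. Let $\mathcal A$ be the orthogonal complement of $E_1,\dots,E_t$ and of the links known so far. Let $\alpha$ be the projection of $\tilde u_l$ onto the span of $D_1,\dots,D_t$, taken orthogonally to those links.

The density of $\alpha$ is $N^{O(K)}(1-|\alpha|^2)^{N/4+O(K)}$. For a uniform unit vector of $\mathcal A$, the exponent would be $N/2+O(K)$. The remaining direction has the density $f$ of Lemma 2.1(b). If the links are within $\varsigma$ of their ideal positions, then
$$|\alpha|^2=2|\operatorname{res}u_l|^2+O(M\delta^4+\varsigma).$$
So, relative to the uniform law on the sphere of $\mathcal A$, the density of $\tilde u_l$ is there
$$N^{O(K)}e^{\frac N2|\operatorname{res}u_l|^2}f.$$
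A cap of radius $\varsigma$ has measure $\varsigma^Np^{O(K)}$, and $f\le N^{CK}$. Multiplying over the links gives

$$\mathbb P^0(J_\varsigma\mid\mathcal F_t,z)\le e^{Cs}\varsigma^{qN}\,\Xi_t\textstyle\prod_j\varrho_t(z_j).\tag{4.1}$$

We claim the reverse inequality, with $e^{-Cs}$, when $\Delta$ and the components of the inner ideal links along the outer exact links are at most $\varsigma/N$. Let $\phi'$ be the normalized projection of $u_l$ onto $\mathcal A$. Restrict $\tilde u_l$ to the cap of radius $(1-1/N)\varsigma$ about $\phi'$, and require
$$|\langle\tilde u_l,\phi\rangle|\le(\varsigma/N)\langle\tilde u_l,\phi'\rangle\quad\text{for every later inner ideal link }\phi.$$
These requirements keep each ideal link within $CM\varsigma/N$ of its space $\mathcal A$. Hence the cap lies within $\varsigma$ of $u_l$, and $|\langle\phi',\phi\rangle|\le CM\delta\varsigma/N$. The restricted set therefore has measure at least $\varsigma^Np^{-CK}$.

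The cone over this set, cut by the unit ball, is convex and contains a ball of radius $p^{-C}$. The polynomial $f$ has supremum at least 1 on the unit ball. By Chebyshev's extrapolation bound along a line, its supremum on the cone is at least $p^{-CK}$. By (2.2) and homogeneity, its mean on the restricted set is at least $p^{-CK}$. This proves the claim.

The law of the outer exact links is invariant under rotations that fix the outer ideal links. So, with probability at least $p^{-CKM}$, the components of the inner ideal links along them are at most $\sigma/N$. The claim with $t=0$ now gives (c), and (4.1) gives (a).

For $\varsigma=p^{-6}$, those components are always at most $\varsigma/N$. Take expectations in the claim, and use $\mathbb P^0(J_\varsigma)\le e^{Cs}\varsigma^{qN}$, which is (4.1) with $t=0$. This gives (b). $\square$

We record how the window quantities compare with those of Section 3. In a quiet window, the projections of $B_1,\dots,B_t$ orthogonal to the outer links have Gram matrix $I+O(M\delta^2)$ in the Frobenius norm. The same holds for the $B_i'$. Orthonormalizing gives, for $|r|=1$,

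$$Y(r)=\sum_ir_ig_i+\sum_j\kappa_j\psi_j+O(M\delta^2),\qquad x(\psi_j)=(c_j^t,b_j^t)+O(M\delta^3),\tag{4.2}$$

where at most $M+4$ of the $\kappa_j$ are nonzero and $|\kappa_j|\le C\delta$.

Moreover, for $z\in F_j$, the matrix $\psi(z)$ is orthogonal to all ideal links that do not touch the site of $j$. So, if $j$ is inner for two quiet windows,

$$\text{their maps }z\mapsto x(\psi(z))\text{ agree up to a linear map }I+O(M\delta^2)\text{ and an error }O(M\sigma).\tag{4.3}$$

### 4.2. Regular windows and weights

Fix an inner index $j$ and write $F:=F_j$. On $F$, define

$$A(r):=\Big(1+\frac{2N|r|^2}{n}\Big)I-\frac{2N}{n}Y(r)|_F .$$

We consider the following conditions, where $C_1$ is a large absolute constant.

- **(R1)** $\|Y(r)\|_2\le C_1/\sqrt p$ for $|r|=1$.
- **(R2)** $|\langle Y(r),B\rangle|\le2\beta^2/\sqrt p$ for $|r|=1$ and $B\in\{ee^\top,I/\sqrt p,P_F/\sqrt n\}$.
- **(R3)** $|\log\det A(r)-N|r|^2|\le s$ for $|r|\le60\delta$.

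Let $\mathcal S\subset\mathbf S^p$ have dimension at most $10K$, and let $T$ be a self-adjoint operator on $\mathbf S^p$ with $\|T\|_2\le1$. We also consider the following conditions.

- **(A1)** $\|P_{\mathcal S}(P_F/n-I/p)\|\le\varepsilon\delta$, and $|Be|\le\varepsilon\beta\|B\|$ for $B\in\mathcal S$.
- **(A2)** $\|P_{\mathcal S}(\frac{2N}{n^2}P_FY(r)P_F-Y(r))\|\le\varepsilon|r|$ for all $r$.
- **(A3)** The mean of $\langle T\omega\omega^\top,\omega\omega^\top\rangle$ over the unit sphere of $F$ is within $\varepsilon$ of $\operatorname{tr}T/N$.

The window is *regular at time $t$* if its ends satisfy $|x(\phi)|\le3\delta$, and every inner index satisfies (R1)–(R3), and also (A1)–(A2) with $\mathcal S=\operatorname{span}(g_i^{\mathcal I},d_i^{\mathcal I})_{i\le t}$. This event is $\mathcal F_t$-measurable.

Let $\xi_t:=\rho_tg_t+\zeta_t$. Here $\zeta_t$ is a fresh standard Gaussian vector in the span of the exact links and the first $t-1$ answers. The scalar $\rho_t$ is a fresh chi variable whose number of degrees of freedom is the codimension of that span. By Lemma 2.1(c), given the links, all $z_j,F_j,e$ and the past,

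$$\xi_t\text{ has density at most }N^{CK}\text{ relative to the standard Gaussian law on }\mathbf S^p.\tag{4.4}$$

See Appendix B for the proof of the next lemma.

**Lemma 4.2.** (a) *Outside an event of probability $p^Ce^{-K}$, for all $t\le k$ we have $\|g_t^*\|=\|d_t^*\|\le\sigma^{-6}$ and $\|\zeta_t\|+|\rho_t-\sqrt N|\le C\sqrt K$, and every quiet window is regular.*

(b) *Let $\mathcal S$ and $T$ be functions of the $a_i$, the exact links, $L$ and the $\xi_i$. The probability that* (R1)–(R2) *hold and one of* (A1)–(A3) *fails is at most $e^{-\sqrt p}$.*

Let $\pi$ be the uniform law on the sphere of $F_j$. The *weight* of a subset of this sphere is the integral of $\varrho_t$ over it with respect to $\pi$. Let $\operatorname{wt}_j(x)$ be the weight of $\{z:|x(\psi(z))-x|\le5\tau\}$, and let $\mathcal G:=\operatorname{span}(g_i^{\mathcal I})_{i\le t}$.

The next lemma says that a large drive has small weight, whereas a response can be changed at little cost. See Appendix C for its proof.

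**Lemma 4.3.** *Suppose that the window is regular, and let $j$ be an inner index.*

(a) *Let $\mathcal S\supset\mathcal G$ and $T$ satisfy* (A1)–(A3). *Outside a set of weight $e^{-\Gamma/3}$, every $z$ with $|\operatorname{res}\psi(z)|\le10\delta$ satisfies*
$$\|P_{\mathcal S\ominus\mathcal G}\psi(z)\|\le C\varepsilon\delta,\qquad|\langle T\psi(z),\psi(z)\rangle-\operatorname{tr}T/N|\le C\varepsilon.\tag{4.5}$$

(b) *If $|x|,|v|\le25\delta$ and $\operatorname{wt}_j(x)\ge e^{-2\Lambda}$, then there is $x'$ with*
$$|x'-x-(v,0)|\le C\varepsilon|v|+C\tau,\qquad \operatorname{wt}_j(x')\ge e^{-Cs}\operatorname{wt}_j(x).$$

(c) *There is $x$ with $|x|\le\delta$ and $\operatorname{wt}_j(x)\ge e^{-s}$.*

### 4.3. Separating one index from the chain

The factor $\Xi_t$ can be as large as $e^{c\beta^2p}$, which is far larger than $e^{\Gamma}$. The following lemma controls it on average.

Fix a $\tau$-net of size $p^{CK}$ in the ball $|x|\le3\delta$. Let $j$ belong to the central site of the window. Let $Q_t$ be the event that:

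- the window is regular, and $|x(\psi_i)|\le3\delta$ for all inner $i\ne j$;
- the nearest net points $x_i$ satisfy $\operatorname{wt}_i(x_i)\ge e^{-3\Lambda/2}$;
- the defects computed from these $x_i$ are at most $4\tau$ on all inner links that do not touch the central site.

This event does not depend on $z_j$.

**Lemma 4.4.** $\mathbb E^0\big[1_{Q_t}\,\Xi_t\prod_{i\ne j}\varrho_t(z_i)\big]\le e^{CM^2s}$.

*Proof.* Condition on $\mathcal F_t$, and fix a tuple $(x_i)_{i\ne j}$ allowed by $Q_t$. Choose $x_j$ by Lemma 4.3(c). The defects on the two central links are then at most $9\delta$, and all others are at most $4\tau$.

Each defect contains exactly one response. In round $m=1,\dots,w-1$, apply Lemma 4.3(b) to every index whose site is within distance $m$ of the center. Choose the vectors $v$ to cancel the current defects that contain the responses of those sites. The errors of the moves, including the changes of the drives, affect only sites within distance $m+1$. By induction, all defects after round $m$ are at most $(C\varepsilon)^m\delta+C\tau$. The two outermost inner sites never move, so the defects that contain the responses of the ends do not change.

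Throughout, $|x_i|$ and $|v|$ stay below $25\delta$. Each weight loses a factor of at most $e^{Cws}$, so it stays above $e^{-2\Lambda}$. Hence all moves are legitimate.

If every $x(\psi(z_i))$ is within $5\tau$ of the final $x_i$, then $S_t$ holds and $\Delta\le p^{-9}$. By the independence of the $z_i$, the original tuple satisfies
$$\prod_{i\ne j}\operatorname{wt}_i(x_i)\le e^{CM^2s}\,\mathbb E^0\Big[1_{S_t}1_{\Delta\le p^{-9}}\prod_i\varrho_t(z_i)\Bigm|\mathcal F_t\Big].$$
Sum over the at most $e^{s}$ tuples, multiply by $\Xi_t$, and apply Lemma 4.1(b). $\square$

### 4.4. Proof of the lower bound

Put $\ell_t:=2(t+1)M^2$. Let $G_t$ be the event that the following hold at time $t$.

- **(G1)** Every site of depth at least $\ell_t-M$ is quiet.
- **(G2)** For every index $j$ of depth at least $\ell_t$, the set $\{z:|x(\psi(z))-x(\psi_j)|\le\tau\}$ has weight at least $e^{-\Lambda}$ in the window centered at its site.

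The event $G_0$ always holds. Let $\Omega$ be the event on which the conclusions of Lemma 4.2(a) hold.

**Lemma 4.5.** *For $t<k$, we have $\mathbb P((\Omega\cap G_t)\setminus G_{t+1})\le p^Ce^{-K}$.*

*Proof.* We work on $\Omega\cap G_t$. For an index $j$ of depth at least $\ell_t+M$, we use the window centered at its site. By (4.2), (4.3) and (G2), the events $Q_t$ and $S_t$ hold. Here the change of window alters weights by a bounded factor, since $NM\delta^4\le1$.

*Step 1: the old drives are small.* We have $e^{-\Lambda}>e^{-\Gamma/3}$. So the set in (G2) contains a point that satisfies (4.5) with $\mathcal S=\operatorname{span}(g_i^{\mathcal I},d_i^{\mathcal I})_{i\le t}$. By (4.2) and (3.1), at depth at least $\ell_t+1$,
$$|b_j^t|+|c_j^t|\le C\varepsilon\delta.\tag{4.6}$$

*Step 2: the new drives are small.* We drop the time index $t+1$. Let $\mathcal O$ be the span of the first $t$ answers and $\Pi:=P_{\mathcal O^\perp}$. Let $(\bar H,\bar R)$ be the corresponding reduction (2.1) of the next query. Modulo $\mathcal O$, the answer is $(\alpha B,\alpha\lambda B')$ with $\alpha,\lambda>0$. Hence

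$$\Pi d^*=T_\lambda g^*+\kappa R_\lambda,\qquad T_\lambda:=(\lambda-\bar H)(\lambda+\bar H)^{-1}\Pi,\tag{4.7}$$

where $R_\lambda$ is the unit vector along $(\lambda+\bar H)^{-1}\bar R$. Here $\|T_\lambda\|_2\le1$ and $|\kappa|\le2\sigma^{-6}$.

In an eigenbasis of $\bar H$, each coordinate of $(T_\lambda,R_\lambda)$ is bounded and has $O(N)$ monotone pieces as a function of $\lambda$. So there is a set of $p^C$ values of $\lambda$, determined by the first $t$ answers, one of which satisfies (4.7) up to an error $C\sigma$. For each value in this set, we exclude three events.

First, let $\mathcal S'$ be spanned by $\mathcal O$, $R_\lambda$, the exact links and their images under $T_\lambda$. By (4.4) and Gaussian concentration, outside probability $e^{-p}$,
$$\|P_{\mathcal S'}\xi\|\le\varepsilon\sqrt N,\qquad|\langle T_\lambda\xi,\xi\rangle-\operatorname{tr}T_\lambda|\le\varepsilon N.\tag{4.8}$$

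Secondly, let $\mathcal S$ be spanned by $\mathcal O$, $R_\lambda$ and $T_\lambda\xi$, together with the outer exact links, the ends, the inner $\psi_i$ with $i\ne j$, and their images under $T_\lambda$. By Lemma 4.2(b), we may assume (A1)–(A3) for $\mathcal S$ and $T_\lambda$.

Thirdly, we may assume that $z_j$ satisfies (4.5) for this pair. Indeed, by (4.4), replacing $\xi$ by an independent Gaussian vector costs a factor $N^{CK}$. After this replacement, $\mathcal S$ and $T_\lambda$ do not depend on $z_j$, given $\mathcal F_t$. Apply Lemma 4.1(a), integrate over $z_j$ by Lemma 4.3(a), and then apply Lemma 4.4. The probability of failure is at most
$$N^{CK}e^{CM^2s-\Gamma/3}\le e^{-\Gamma/4}.$$

Now take the value of $\lambda$ that approximates (4.7). The matrix $d-T_\lambda g$ has norm at most 2 and lies within $C\sigma$ of $\mathcal S'$. Since $d\perp g$ and $\|g-\xi/\sqrt N\|\le C\sqrt K/p$, (4.8) gives $|\operatorname{tr}T_\lambda|\le C\varepsilon N$. Thus (4.5) yields
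$$|\langle T_\lambda\psi_j,\psi_j\rangle|\le C\varepsilon.\tag{4.9}$$

Substitute $g=(\xi-\zeta)/\rho$ into $g^*$. Modulo $\mathcal O$, the matrix $\zeta/\rho$ is a combination of exact links. Its inner coefficients are $O(\delta)$, because the window was quiet at time $t$. So, modulo $\mathcal O$, the matrix $g^*$ is $\xi/\rho$ plus a combination of exact links in which $\tilde\psi_j$ has coefficient $c'=c_j+O(\delta)$.

Let $\mu$ be the largest new value of $|b_i|$ or $|c_i|$ on the inner sites and the two adjacent sites. Replacing the inner exact links by ideal ones costs an error $\theta:=CM\sigma(1+\mu)$. By (4.7), the matrix
$$\phi:=d+b_j\tilde\psi_j-c'T_\lambda\psi_j$$
therefore lies within $\theta$ of $\mathcal S$. Also $\|\phi\|\le1+|b_j|+|c'|$, $d\perp\mathcal G$, and $\|P_{\mathcal G}\psi_j\|\le2\delta$. So (4.5) gives
$$|\langle\phi,\psi_j\rangle|\le C\varepsilon\delta+C\delta(|b_j|+|c'|)+C\theta .$$
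On the other hand, $\langle\phi,\psi_j\rangle=b_j-c'\langle T_\lambda\psi_j,\psi_j\rangle+O(\theta)$. Using (4.9), we obtain
$$|b_j|\le C\varepsilon(|c_j|+\delta)+CM\sigma\mu .$$

Let $m(\ell)$ be the largest new $|b_j|$ at depth at least $\ell$. By (3.1), the last inequality gives
$$m(\ell+M)\le C\varepsilon(m(\ell)+\delta)\quad\text{for }\ell\ge\ell_t.$$
Since $m(\ell_t)\le\sigma^{-6}$, we obtain $m(\ell_t+M^2)\le C\varepsilon\delta$. Together with (4.6) and (3.1), this proves (G1) at time $t+1$.

*Step 3: the weights stay large.* Let $j$ have depth at least $\ell_{t+1}$, and apply Lemma 4.1(a) at time $t+1$. Cover the ball $|x|\le3\delta$ by $p^{CK}$ cells of diameter $\tau$. If $z_j$ violates (G2), then the preimage of its cell has weight less than $e^{-\Lambda}$. Integrating over $z_j$, we bound the probability of this failure by
$$e^{Cs-\Lambda}\,\mathbb E^0\Big[1_{Q_t}\,\Xi_{t+1}\prod_{i\ne j}\varrho_{t+1}(z_i)\Big].$$

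The integrand is the one in Lemma 4.4 multiplied by $\exp(\frac N2\|P_\Psi g_{t+1}^{\mathcal I}\|^2)$, where $\Psi$ is spanned by the ends and the inner $\psi_i$ with $i\ne j$. A projection $y$ of a uniform unit vector in dimension $N-O(K)$ onto $O(M)$ dimensions has density at most $N^{CM}(1-|y|^2)^{N/2-CK}$. So, by Lemma 2.1(c), the extra factor has conditional mean at most $N^{CK}$ under $\mathbb P^0$. The probability is thus at most $e^{CM^2s-\Lambda}\le e^{-\Lambda/2}$.

A union bound over the indices and the values of $\lambda$ completes the proof. $\square$

**Theorem 4.1.** *Let $p$ be sufficiently large, and let $L$ have the distribution of Subsection 3.1. Every deterministic or randomized Newton method that makes at most $\sqrt p/(\log p)^{63}$ queries, each with a self-adjoint positive definite $H$, succeeds with probability at most $\exp(-p^{1/3})$.*

*Proof.* With the two appended queries, $k\le K/(5M^2)$. Hence $\ell_k\le\lfloor K/2\rfloor$. By Lemmas 4.2 and 4.5, the event $G_k$ fails with probability at most $p^Ce^{-K}\le\exp(-p^{1/3})$. On $G_k$, site $\lfloor K/2\rfloor$ is quiet, so the method fails by Lemma 3.1. Averaging over the random bits completes the proof. $\square$

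## 5. Concluding Remarks

We proved that the number of Newton equations needed to halve the duality gap of (1.1) is $\sqrt p$ up to logarithmic factors, for randomized as well as deterministic methods. In particular, a Newton method with a bounded number of equations per iteration, such as a two-step method [20, 21], needs nearly $\sqrt p$ iterations in the worst case. Reusing a coefficient matrix can save factorizations, but it cannot lower the exponent in the number of solves.

The obstruction is not degeneracy. The law of $L$ is absolutely continuous, and $L$ together with a central point smoothly parametrizes all strictly feasible problems. So the generic properties of strict complementarity and nondegeneracy [1] hold almost surely.

We have not proved that the factor $\log(1/\epsilon)$ in the usual bound for accuracy $\epsilon$ is necessary. The proof also does not cover nonsymmetric operators $H$, such as that of the AHO direction, and it gives no bound for linear programming. We made no attempt to reduce the exponent 63.

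## Appendix A.

*Proof of Lemma 2.1.* By (2.1), we may work in the reduced space. Let its dimension be $m=q+q'$, where $q$ is the reduced dimension of $L$ and $|q-q'|\le1$.

(a) First let $L$ be uniform. Write $\alpha:=\|D\|$ and $\alpha':=\|E\|$, and let $\omega_m$ be the area of the unit sphere of $\mathbf R^m$. By rotational invariance and homogeneity,
$$dL\,dD|_L\,dE|_{L^\perp}=\frac{\omega_q\omega_{q'}}{\omega_m\omega_{m-1}}\,\alpha^{1-q'}\alpha'^{\,1-q}\,\boldsymbol\delta(\langle D,E\rangle)\,dD\,dE\,\mathrm U_{D,E}(dL).$$
Here $\boldsymbol\delta$ is the Dirac measure, and $\mathrm U_{D,E}$ is the uniform law subject to $D\in L$ and $E\in L^\perp$.

For fixed $L$, the map $(D,E)\mapsto HD+E$ has Jacobian $\det(H|_L)$. So, with $E=R-HD$, the joint law of $D$ and $L$ is
$$\frac{\omega_q\omega_{q'}}{\omega_m\omega_{m-1}}\,\alpha^{1-q'}\alpha'^{\,1-q}\det(H|_L)\,\boldsymbol\delta(\langle D,E\rangle)\,dD\,\mathrm U_{D,E}(dL).\tag{A.1}$$
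This formula of Kac–Rice type holds for almost every $R$, and by continuity for every $R\neq0$. Induction on $t$ gives (a).

(b) Let $\mathbb E$ refer to the uniform law. For $x$ sampled from $L$, we have $f(x)=\mathbb E[\Phi\mid x\in L]/\mathbb E\Phi$. Write $L$ as the span of $x$ and the columns of a Gaussian matrix $G$. The volume of $[x,G]$ is independent of this span, and its law does not depend on the unit vector $x$. Hence $f(x)$ is proportional to
$$\mathbb E\prod_{i\le t}\det([x,G]^\top\bar H_i[x,G]),$$
where $\bar H_i$ is the current reduction of $H_i$. This is a homogeneous polynomial of degree $2t$. Its mean on the sphere is 1 after normalization, so (2.2) on the unit ball gives $f\le N^{CK}$.

For $L^\perp$, use $\det(H|_L)=\det H\cdot\det(H^{-1}|_{L^\perp})$. Conditioning on a sampled vector preserves the form of the law in (a), so the argument can be repeated.

(c) Again let $L$ be uniform first. We compute the Jacobian of $D\mapsto(g,\langle D,E\rangle)$ at a point with $D\perp E$. For a variation $y$ of $D$:

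- the component of $dg$ orthogonal to $D$ and $E$ is that of $(y/\alpha+Hy/\alpha')/\sqrt2$;
- the component of $dg$ along $d$ is $\langle\hat E,y\rangle/(2\alpha)+\langle\hat D,Hy\rangle/(2\alpha')$;
- the variation of $\langle D,E\rangle$ is $\alpha'\langle\hat E,y\rangle-\alpha\langle\hat D,Hy\rangle$.

The last two forms arise from $\langle\hat E,y\rangle$ and $\langle\hat D,Hy\rangle$ by a map of determinant $-1$. Expanding the other rows by multilinearity, the absolute Jacobian is
$$2^{-(m-2)/2}\sum_{S}\alpha^{-(m-2-|S|)}\alpha'^{-|S|}\det(H|_{\operatorname{span}(D,S)}),$$
where $S$ runs over the subsets of any orthonormal basis of $\{D,E\}^\perp$. Average over the bases, and keep only the terms with $|S|=q-1$. The Jacobian is then seen to be at least
$$2^{-(m-2)/2}\binom{m-2}{q-1}\alpha^{1-q'}\alpha'^{\,1-q}\,\mathbb E_{D,E}\det(H|_L),$$
where $\mathbb E_{D,E}$ refers to $\mathrm U_{D,E}$.

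The preimages of a given $g$ are therefore isolated. They correspond to solutions $(\alpha,\alpha')$ of $\|d\|=1$ and $\langle d,g\rangle=0$, where
$$d=(\alpha H+\alpha')^{-1}(\sqrt2R-(\alpha H-\alpha')g).$$
These are two polynomial equations of degree $O(m)$ in two variables, so they have $O(m^2)$ isolated solutions [7]. By (A.1) and Stirling's formula, $g$ has density at most $N^C$.

It remains to include the factor $\Phi$. By the Cauchy–Binet formula, $\det(H|_L)$ is a positive combination of principal minors of $P_L$ in an eigenbasis of $H$. Each minor is distributed as a product of independent $\mathrm{Beta}(i/2,q'/2)$ variables, $i=1,\dots,q$ [9]. After division by its mean, the $i$th factor has $r$th moment at most $e^{r^2/i}$ for integers $r\ge1$, and expected logarithm at least $-2/i$. Minkowski's and Jensen's inequalities give
$$\|\det(H|_L)\|_{L^r}\le N^{Cr}\,\mathbb E\det(H|_L),\qquad \mathbb E\log\det(H|_L)\ge\log\mathbb E\det(H|_L)-C\log N .$$

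By (2.1), these bounds also hold under $\mathrm U_{D,E}$. Hölder's and Jensen's inequalities then give $\|\Phi\|_{L^2}\le N^{CK^2}\|\Phi\|_{L^1}$. By interpolation, $\|\Phi\|_{L^{K/(K-1)}}\le N^{CK}\|\Phi\|_{L^1}$. Using (A.1), Hölder's inequality, and (b) twice, we obtain
$$\mathbb E[\Phi\mid\text{next answer}]=\frac{\mathbb E_{D,E}[\Phi\det(H|_L)]}{\mathbb E_{D,E}\det(H|_L)}\le N^{CK}\mathbb E_{D,E}\Phi\le N^{CK}\mathbb E\Phi .$$
So the factor $\Phi$ increases the density of $g$ by at most $N^{CK}$. $\square$

## Appendix B.

*Proof of Lemma 4.2.* We first prove (b). Given the $a_i$, the links, $L$ and the $\xi_i$, the law of $e$ is invariant under rotations that fix all $a_i$. Its component in their span has norm at most $2\beta^{3/2}$. For the remaining component $e'$, the quantity $\sup\{|Be'|:B\in\mathcal S,\|B\|=1\}$ is 1-Lipschitz and has mean square at most $CK/p$. Concentration gives the second part of (A1).

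Now condition also on $e$. Then $F=\mathbf Rz_j\oplus W$, where $W$ is uniform in the range of a projector $P$ of rank $p-2K-1$. Let $B\in\mathcal S$ and $Y=Y(r)$ have norm 1. Rotational averaging gives
$$\|\mathbb EP_F/n-I/p\|\le C\sqrt K/p,$$
$$\mathbb E\langle P_WYP_W,B\rangle=(1+O(p^{-1/4}))\frac{n^2}{p^2}\langle PYP,B\rangle+O\Big(\frac n{p^2}\Big)\operatorname{tr}(PY)\operatorname{tr}(PB).$$
By (R1) and (R2), we have $|\operatorname{tr}(PY)|\le1$, $\|PYP-Y\|\le C\sqrt{K/p}$, and $\|P_FYP_F-P_WYP_W\|\le C/\sqrt p$.

As functions of the rotation that defines $W$, the quantities $\langle P_W,B\rangle/n$ and $\langle P_WYP_W,B\rangle$ have Lipschitz constants $C/n$ and $C/\sqrt p$. Concentration and nets of size $e^{CK}$ give the rest of (A1), and (A2).

The mean in (A3) is $C$-Lipschitz in the same rotation. Its expectation is within $C\sqrt{K/p}$ of the mean over the whole sphere of $\mathbf R^p$. The latter equals
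$$\frac{2\operatorname{tr}T+\langle TI,I\rangle}{p(p+2)}=\frac{\operatorname{tr}T}N+O(1/p).$$
Concentration gives (A3).

We next prove (a). The equality $\|g_t^*\|=\|d_t^*\|$ follows from $B_t\perp B_t'$. The norm of $(\langle B_t,\tilde u_l\rangle)_{t\le k}$ is the cotangent of the angle between $\tilde u_l$ and the span of the $D_t$, projected orthogonally to the other links. Omit the conditioning on $\tilde u_l$ and $\tilde v_l$. Given $L$ and the other links, $\tilde u_l$ is then uniform on a sphere of dimension $N/2-O(K)$. So the cotangent exceeds $\sigma^{-5}$ with probability at most $p^{CK}\sigma^{5N/2}$. By Lemma 4.1(c), the probability under $\mathbb P$ is at most $e^{Cs}\sigma^{N/2}$. The same holds for $\tilde v_l$, and this gives $\|g_t^*\|\le\sigma^{-6}$.

The bounds on $\zeta_t$ and $\rho_t$ follow from Gaussian concentration.

For regularity, first suppose that the $\xi_i$ are independent standard Gaussian vectors. Replace $Y(r)$ by $\hat Y(r):=N^{-1/2}\sum_ir_i\xi_i$. For fixed $r$, conditions (R1) and (R2) hold with half the stated bounds, outside probability $e^{-c\beta^4p}$.

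With $\chi:=2N|r|^2/n$, the matrix $\frac{2N}n\hat Y(r)|_F$ is $\sqrt\chi$ times a normalized Gaussian orthogonal matrix. Moreover,
$$\int_{-2}^2\log(1+\chi-\sqrt\chi\,y)\frac{\sqrt{4-y^2}}{2\pi}\,dy=\frac\chi2\qquad(\chi<1),$$
as the substitution $y=2\cos\vartheta$ shows. Extend the logarithm by constants outside $[1/2,2]$, which changes nothing under (R1). By Subsection 2.2(iv), the resulting log-determinant has mean $n\chi/2+O(1)=N|r|^2+O(1)$. It is $C\beta\sqrt M$-Lipschitz in the $\xi_i$. So it deviates by $\beta^2\sqrt p$ with probability at most $2e^{-c\beta^2p/M}$.

We take a union bound over a net of $p^{CK}$ vectors $r$, and return to the true law by (4.4), at the cost of a factor $N^{CK^2}$. Both steps are harmless, because $K^2\log p\ll\beta^4p$.

Finally, in a quiet window, (4.2) gives
$$Y(r)-\hat Y(r)=\sum_j\kappa_j\psi_j+O(K/p)\quad\text{for }|r|=1.$$
This preserves (R1) and (R2), since $\langle\psi_j,B\rangle=O(n^{-1/2})$ for the matrices $B$ in (R2). It changes $A(r)$ by at most $CpM\delta(M\delta+\sqrt nK/p)\ll s$ in the nuclear norm. Hence (R3) holds. Part (b) and the comparison leading to (4.2) give the remaining conditions. $\square$

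## Appendix C.

*Proof of Lemma 4.3.* Put $y(z):=(z^\top g_i^{\mathcal I}z)_{i\le t}$ and $\mathcal E:=\operatorname{span}(g_i^{\mathcal I}e)_{i\le t}$. We consider only $z$ with $|\operatorname{res}\psi(z)|\le55\delta$. Expanding $\psi(z)$ and using (R1)–(R2), we obtain
$$|\operatorname{res}\psi(z)-y(z)|\le Cp^{-3/4}|P_{\mathcal E}z|+C\beta/p.$$
Hence
$$\log\varrho_t(z)=\tfrac N2|y(z)|^2+O\big(s+\beta p^{3/4}|P_{\mathcal E}z|\big).\tag{C.1}$$

*A family of laws.* For $|r|\le60\delta$, we have $\|A(r)-I\|_2\le CM\beta$. Let $\omega\sim\mathcal N(0,I_F/n)$, $S(r):=A(r)^{-1/2}$ and $z(r):=S(r)\omega/|S(r)\omega|$. The law $\nu_r$ of $z(r)$ has density $(\det A)^{1/2}(z^\top Az)^{-n/2}$ with respect to $\pi$ [17]. Also
$$z^\top A(r)z=1-\tfrac{2N}n\langle r,y(z)-r\rangle.$$
Use (R3), the bound $2N|r|^2/n\le\frac12$, and $-\log(1-u)\le u+u^2$ for $|u|\le\frac12$. We obtain
$$\frac{d\nu_r}{d\pi}(z)\le e^{\frac N2|y(z)|^2+Cs},\tag{C.2}$$
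and the reverse bound with $-Cs$ holds when $|y(z)-r|\le\tau$.

By concentration on the sphere, the $\nu_r$-mean of $\exp(C\beta p^{3/4}|P_{\mathcal E}z|)$ is at most $e^{CM\beta^2\sqrt p}\le e^s$. By the Cauchy–Schwarz inequality, every set $\mathcal B\subset\{|y(z)-r|\le\tau\}$ therefore has weight at most
$$e^{Cs}\nu_r(\mathcal B)^{1/2}.\tag{C.3}$$

*Claim.* Outside a set of $\omega$ of probability $e^{-\Gamma}$, for all $|r|,|r'|\le60\delta$,
$$|P_{\mathcal E}z(r)|\le C\sqrt{\Gamma/n},\qquad\|P_{\mathcal S}\psi(z(0))\|\le C\varepsilon\delta,\tag{C.4}$$
$$\|P_{\mathcal S}[\psi(z(r))-\psi(z(r'))-Y(r-r')]\|\le C\varepsilon|r-r'|.\tag{C.5}$$

To prove it, fix $r$, a unit direction $v$ and a unit matrix $B\in\mathcal S$. It suffices to prove each bound outside probability $Ce^{-2\Gamma}$. Indeed, all functions involved are $p^C$-Lipschitz in $(r,v,B)$, so a net of size $p^{CK}$ is enough. We may assume that $|\omega|^2=1+O(\sqrt{\Gamma/n})$.

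The first bound in (C.4) is Gaussian concentration. By (A1) and Subsection 2.2(iii),
$$|\langle\psi(z(0)),B\rangle|\le C\big(\varepsilon\delta+\Gamma/n+\sqrt{\eta\Gamma/n}\,|Be|+\eta|Be|\big)\le C\varepsilon\delta.$$

For (C.5), let a dot denote the derivative along $v$. Then $\|\dot A\|_2,\|\dot S\|_2\le CM\sqrt p$. Let $B_0$ be the traceless part of $B|_F$. Up to a constant, $z^\top Bz=q_1/q_2$, where $q_1:=\omega^\top SB_0S\omega$ and $q_2:=\omega^\top A^{-1}\omega$. The derivative of $A^{-1}$ is $\frac{2N}nY(v)|_F$, up to an error of operator norm $CM^2\beta\sqrt p$. So (A2) and (R2) give $\mathbb E\dot q_1=\langle Y(v),B\rangle+O(\varepsilon)$. By Subsection 2.2(iii),
$$|\dot q_1-\mathbb E\dot q_1|\le CM\sqrt p\,\Gamma/n\le\varepsilon,\qquad|q_1|\le CM\beta/\sqrt n+C\Gamma/n.$$
Since $q_2=1+O(M\beta)$ and $|\dot q_2|\le CM\sqrt p$, the derivative of $z^\top Bz$ is $\langle Y(v),B\rangle+O(\varepsilon)$.

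The term of $\langle\psi(z),B\rangle$ that is linear in $z$ has derivative at most $C\sqrt\eta\,M\sqrt p\sqrt{\Gamma/n}\le\varepsilon$. This proves (C.5) and the claim.

(a) Cover the possible values of $y(z)$ by $p^{CK}$ balls of radius $\tau$, with centers $r$. By the claim, $P_{\mathcal S}\psi(z(r))=Y(r)+O(\varepsilon\delta)$, and $Y(r)\in\mathcal G$. This gives the first bound in (4.5). The matrix $\psi(z(r))$ is within $CM\beta$ of $\omega\omega^\top/|\omega|^2$. So (A3) and concentration on the sphere give the second bound outside probability $e^{-\Gamma}$. By (C.3), the total exceptional weight is at most $e^{Cs-\Gamma/2}\le e^{-\Gamma/3}$.

(b) Take $\mathcal S=\operatorname{span}(g_i^{\mathcal I},d_i^{\mathcal I})_{i\le t}$. For some $r$, the part of the set defining $\operatorname{wt}_j(x)$ on which $|y(z)-r|\le\tau$ has weight at least $e^{-s}\operatorname{wt}_j(x)$. Remove the points $z(r)$ for which the claim fails. By (C.3) and $\Lambda\ll\Gamma$, at least half of the weight remains.

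On the remaining points, (C.4) makes the error in (C.1) of order $s$. By the reverse of (C.2), the corresponding set of $\omega$ has probability at least $e^{-Cs}\operatorname{wt}_j(x)$.

Map these $\omega$ to $z(r+v)$. By (C.5), the image satisfies
$$|x(\psi(z))-x-(v,0)|\le C\varepsilon|v|+5\tau.$$
By (C.1), (C.2) and (C.4), its weight is at least $e^{-Cs}\operatorname{wt}_j(x)$. One of $p^{CK}$ covering balls of radius $5\tau$ gives $x'$.

(c) By (C.4), the set where $|x(\psi(z))|\le C\varepsilon\delta$ has $\pi$-measure at least $1/2$. Since $\varrho_t\ge1$, one of $p^{CK}$ covering balls has weight at least $e^{-s}$. $\square$
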